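# A Relative-Error Landmark Likelihood for Determinantal Point Processes on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a determinantal point process (DPP) contains a determinant over all $N$ items. Scalable learning methods restrict the kernel or approximate this determinant, and it has been unclear how much fit an approximation loses when the data do not come from a DPP. We study the conditional likelihood of an observed set given its superposition with Poisson landmarks drawn from the item frequencies. Consider any data distribution with mean set size $\bar\kappa$, and any compact family of kernels $\varepsilon I+Q\Sigma Q$ with freely adjustable item qualities $Q$ and a ridge satisfying $N\varepsilon=O(\bar\kappa)$. We prove that, with $O(\bar\kappa\log(2+\bar\kappa)+\bar\kappa/\eta)$ landmarks per observation, every maximizer of this objective comes within a factor $1+\eta$ of the smallest Kullback–Leibler divergence in the family. Unbiased stochastic gradients involve only the observed items and the landmarks. No assumption is made on the rank or conditioning of the kernel. We also prove an additive guarantee without the logarithm, and finite-sample bounds. The results concern the objective, whose maximization remains a nonconvex problem.

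## 1 Introduction

Many data sets consist of small subsets of a large catalogue, such as shopping baskets, playlists and summaries. Determinantal point processes (DPPs) describe such subsets through a kernel matrix that encodes the quality of the items and their redundancy (Macchi, 1975; Kulesza and Taskar, 2012).

The obstacle to learning a DPP is its normalizer, which is an $N\times N$ determinant however small the observed sets are. Low-rank kernels make it cheap but limit the interactions. Kawashima and Hino (2026) proposed kernel-structured DPPs (KS-DPPs), which have full-rank interactions and few parameters per item. They approximate the normalizer with $r$ Nyström landmarks, at a cost linear in $N$ per iteration. Their bound on the resulting gap is of order $(\operatorname{tr}L)^2/r$ for a kernel $L$. It concerns one iteration and does not compare the learned model with the maximum likelihood model.

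This leaves a basic question: how many items must a learner examine per observation in order to lose almost nothing against maximum likelihood? The question has to be asked for arbitrary data, because real baskets have positive correlations that no DPP can express.

We show that a number nearly proportional to the size of an observed set suffices. We draw landmarks from the item frequencies, add the observed set to them, and ask the model to identify the observed set in the union. The resulting objective can be far from the log-likelihood. Nevertheless, its error is nearly the same for all models that compete for the maximum.

Our contributions are the following. They concern compact families $\varepsilon I+Q\Sigma Q$ with adjustable qualities, and $W=\bar\kappa+2N\varepsilon$ is the mean set size plus the contribution of the ridge.

- **Relative Error on Arbitrary Data:** With $CW$ landmarks on average and $C\ge10\log(50W+5)$, every maximizer has Kullback–Leibler (KL) divergence at most $C/(C-4)$ times the optimum (Theorem 3.4). For every $C\ge4$, the loss in log-likelihood is $O(W/C)$, provided that the family fits at least as well as independent Poisson sampling (Theorem 3.5).
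- **Self-Calibration:** The landmark distribution never has to be updated. At every stationary point, the inclusion probabilities of the model are automatically dominated by the landmark weights, up to a factor close to one (Lemma 3.2).
- **Finite-Sample Guarantees:** For KS-DPPs with a Lipschitz kernel and $d$ bounded parameters per item, $M$ observations give squared Hellinger error $\tilde O(Nd/M)$ when the model is correct. For arbitrary distributions with bounded set sizes, we obtain a KL oracle inequality with leading constant $1+O(1/C)$ (Theorem 3.6).

### Related Work

Scalable DPP learning has used low-rank kernels (Gartrell et al., 2017), Kronecker kernels (Mariet and Sra, 2016), and inducing-point bounds on the normalizer (Bardenet and Titsias, 2015). Mariet et al. (2019) add negative examples to the likelihood but keep its normalizer. Maximizing the exact likelihood is NP-hard (Grigorescu et al., 2022). That work and Anzai and Hino (2026) use the fact that optimal qualities match the item frequencies. Lemma 3.2 is an approximate counterpart for our objective.

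Maximizing the likelihood of data given a corrupted copy is an established principle. It appears as KL contraction (Lyu, 2011), ranking noise-contrastive estimation (Ma and Collins, 2018) and recovery likelihood (Gao et al., 2021). Baddeley et al. (2014) use dummy points in a related composite likelihood. Comparisons with maximum likelihood usually rest on a functional inequality for the model (Koehler et al., 2023), and Klartag and Ordentlich (2024) study the corresponding contraction of KL divergence under Gaussian noise. Proposition 4.1 shows that no dimension-free contraction holds in our setting.

Random supersets are also used to sample from a fixed DPP (Dereziński et al., 2019; Anari et al., 2022b). This requires overestimates of its inclusion probabilities, which change during learning. The closest technique to ours is that of Anari et al. (2022b). They combine entropic independence (Anari et al., 2022a) with concentration of conditional marginals to prove mixing in polylogarithmically many rounds. We use both ingredients. Our new step is to compare two models, which cancels the part of the divergence that does not contract.

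Our main bound has the form of relative-error sampling for least squares (Drineas et al., 2006). To our knowledge, no such guarantee was known for DPP likelihoods.

## 2 Kernel-Structured DPP

### 2.1 Determinantal Point Processes

Let $\mathcal Y=\{1,\dots,N\}$. A kernel $L\succ0$ defines the distribution
$$P_L(\mathcal A)=\frac{\det L[\mathcal A]}{\det(I+L)},\qquad \mathcal A\subseteq\mathcal Y,$$
where $L[\mathcal A]$ is a principal submatrix. With $K=L(I+L)^{-1}$, item $i$ is included with probability $p_i=K_{ii}$.

The data are described by an arbitrary distribution $\nu$ on subsets, which may be empirical. We write $f_i=\nu(i\in\mathcal A)$ and $\bar\kappa=\sum_if_i$. Maximizing the log-likelihood $\ell(L;\nu)=\mathbb E_\nu\log P_L(\mathcal A)$ is equivalent to minimizing $\mathrm{KL}(\nu\|P_L)$.

### 2.2 Parameterization

Fix $0<\varepsilon\le1$, a bound $B>0$, and a nonempty compact set $\mathcal S$ of positive semidefinite matrices with unit diagonal. We consider
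$$L_\theta=\varepsilon I+Q\Sigma Q,\qquad Q=\operatorname{diag}(q),\qquad \theta=(q,\Sigma)\in\Theta=[0,B]^N\times\mathcal S. \tag{1}$$
KS-DPPs take $\Sigma_{ij}=k(x_i,x_j)$ for a normalized kernel function $k$ and latent features $x_i\in[-B,B]^{d-1}$. Low-rank, neural and unrestricted choices of $\Sigma$ are also covered. We use these constraints in place of a regularizer. We write $P_\theta$ for $P_{L_\theta}$, and abbreviate other functions of $L_\theta$ in the same way.

## 3 Learning with Landmarks

### 3.1 Landmark Objective

Fix weights $w_i>0$ with sum $W$, and an oversampling factor $C$. Independently of the observed set $\mathcal A$, draw independent counts $Z_i\sim\mathrm{Poisson}(Cw_i)$. Put
$$R=\mathbf 1_{\mathcal A}+Z,\qquad y_i=\frac{R_i}{Cw_i},\qquad Y=\operatorname{diag}(y),\qquad y^{\mathcal A}=\prod_{i\in\mathcal A}y_i .$$

**Lemma 3.1.** *If $\mathcal A\sim P_L$, then the conditional law of $\mathcal A$ given $R$ is the DPP with kernel $Y^{1/2}LY^{1/2}$.*

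Up to a term independent of $L$, the expected conditional log-likelihood is therefore
$$\tilde\ell(L;\nu)=\mathbb E\left[\log\det L[\mathcal A]-\log\det\left(I+Y^{1/2}LY^{1/2}\right)\right], \tag{2}$$
where the expectation is over $\mathcal A\sim\nu$ and $Z$. We call (2) the *landmark likelihood*. Its second determinant involves only the support of $R$. We call
$$\Delta(L;\nu)=\ell(L;\nu)-\tilde\ell(L;\nu)$$
the *landmark gap*.

### 3.2 Self-Calibration

A model could put large probability on items that are rarely drawn as landmarks, and (2) would then underestimate its normalizer. We call $L$ *calibrated* if $p_i\le\frac54w_i$ for all $i$. Checking this directly requires the full kernel, but no check is needed.

We say that $\theta$ is *quality-stationary* if, for every $i$, either $q_i=0$ or $\partial\tilde\ell/\partial q_i\ge0$. Every local maximizer of $\tilde\ell$ on $\Theta$ has this property.

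**Lemma 3.2.** *Suppose that $C>1$ and $w_i\ge f_i+2\varepsilon$ for all $i$. Every quality-stationary $\theta$ satisfies*
$$p_i\le\frac{C+1}{C-1}\,w_i\qquad\text{for all }i.$$
*In particular, it is calibrated if $C\ge9$. Every maximizer of $\ell(\cdot;\nu)$ on $\Theta$ satisfies $p_i\le f_i+\varepsilon$.*

### 3.3 Gap Analysis

Our central inequality holds under the condition
$$C\ge10\log(50W+5). \tag{3}$$

**Theorem 3.3 (Relative gap).** *Assume (3). For all calibrated kernels $L,L'\succ0$ and every distribution $\nu$,*
$$\Delta(L';\nu)-\Delta(L;\nu)\le\frac4C\,\mathrm{KL}(\nu\|P_L).$$

The theorem requires no relation between $\nu$ and $w$. For its proof, we let the oversampling factor $s$ increase from $C$ to infinity, where the gap vanishes. The rate of change compares three predictions of which items in $R$ are genuine: those of $\nu$, $P_L$ and $P_{L'}$. The distribution $\nu$ may be confident, but a calibrated DPP typically assigns probability only $O(1/s)$ to each point. Replacing one such DPP by another can therefore recover only an $O(1/s)$ fraction of the conditional divergence. Integrating against $ds/s$ gives $O(1/C)$.

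**Theorem 3.4 (Relative error).** *Let $\nu$ be arbitrary, let $w_i\ge f_i+2\varepsilon$, and assume (3). If $\hat\theta$ is quality-stationary and $\tilde\ell(\hat\theta;\nu)\ge\max_\Theta\tilde\ell(\cdot;\nu)-\zeta$, then*
$$\mathrm{KL}(\nu\|P_{\hat\theta})\le\frac{C}{C-4}\left(\min_{\theta\in\Theta}\mathrm{KL}(\nu\|P_\theta)+\zeta\right).$$
*In particular, every maximizer satisfies this bound with $\zeta=0$.*

With $w_i=f_i+2\varepsilon$, a factor $1+\eta$ thus needs $O(W\log(2+W)+W/\eta)$ landmarks on average.

When the optimal divergence is large, an additive bound is more informative. It holds without the logarithm in (3). Let $\ell^\circ=\max_\Theta\ell(\cdot;\nu)$, and let
$$\ell_0=\sum_if_i\log w_i-W$$
be the log-likelihood of independent Poisson sampling with intensities $w$.

**Theorem 3.5 (Additive error).** *Let $\nu$, $w$ and $\hat\theta$ be as in Theorem 3.4, but assume only $C\ge4$ in place of (3). For an absolute constant $c$,*
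$$\ell^\circ-\ell(\hat\theta;\nu)\le\frac{cW}{C}+2\zeta+2e^{3-C}(\ell_0-\ell^\circ)_+ .$$

The last term vanishes whenever some model in the family fits as well as the diagonal kernel $\operatorname{diag}(w)$. All proofs are given in Appendix B.

### 3.4 Generalization Analysis

Now let $\mathcal A_1,\dots,\mathcal A_M$ be independent samples from $\nu$, with empirical distribution $\hat\nu$ and frequencies $\hat f_i$. Fix $\delta\in(0,1)$ and $C\ge16$, and set
$$\tau=\frac{5}{2M}\log\frac{2N}{\delta},\qquad w_i=\hat f_i+2\varepsilon+\tau .$$
Let $\hat\theta$ maximize $\tilde\ell(\cdot;\hat\nu)$ on $\Theta$. The same data determine the weights and the estimator.

Suppose that $\Theta$ is covered by at most $e^{\mathcal H}$ cells, on each of which $\log P_\theta(\mathcal A)$ varies by at most $1/M$ for every $\mathcal A$. Put
$$U=\mathcal H+N\log(M+1)+\log(2/\delta).$$
For a KS-DPP with a Lipschitz kernel function, $U=\tilde O(Nd)$. Here $\tilde O$ hides logarithms of $M,N,B,1/\varepsilon,1/\delta$ and the Lipschitz constant (Appendix A).

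**Theorem 3.6.** *In each of the following cases, with probability at least $1-\delta$, the stated bound holds whenever the weights satisfy (3).*

*(a) If $\nu=P_{\theta^\circ}$ for some $\theta^\circ\in\Theta$, then*
$$-\log\sum_{\mathcal A}\sqrt{\nu(\mathcal A)P_{\hat\theta}(\mathcal A)}\le\frac{C}{C-4}\cdot\frac{U+2}{M}.$$

*(b) If $\nu$ is any distribution supported on sets of size at most $\kappa$, then*
$$\mathrm{KL}(\nu\|P_{\hat\theta})\le\frac{C+1}{C-5}\min_{\theta\in\Theta}\mathrm{KL}(\nu\|P_\theta)+\frac{10\,CbU}{M},$$
*where $b=1+\kappa\log(1/\varepsilon)+\frac54(\kappa+2N\varepsilon+N\tau)\left(1+\log(2+NB^2)\right)$.*

The left side of (a) dominates the squared Hellinger distance $1-\sum\sqrt{\nu P_{\hat\theta}}$.

### 3.5 Computational Complexity

The weights are computed once from the data and stored in an alias table. Put $r=CW$. For an observation of size $\kappa$, an unbiased gradient of (2) takes expected time
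$$O\left((\kappa+r+1)^3+(\kappa+r+1)^2d\right),$$
assuming that a kernel entry and its derivatives cost $O(d)$. Only the parameters of items in $R$ are touched.

This cost is independent of $N$ when $N\varepsilon=O(\bar\kappa)$ and, in the setting of Section 3.4, $M\ge N\log(2N/\delta)$. The condition on the ridge is natural, since every model in (1) has mean set size at least $N\varepsilon/2$.

The iteration of Kawashima and Hino (2026) is linear in both $N$ and $\kappa$. Ours is cubic in $\kappa+r$, so its computational advantage is confined to sets that are small relative to the catalogue.

## 4 Exact Examples

We report no numerical experiments. Two exact calculations describe the scope of Theorem 3.3.

A natural route to Theorem 3.4 would be to show that the conditional divergence
$$D(\nu\|P_L)=\mathbb E\,\mathrm{KL}\big(\nu(\cdot\mid R)\,\big\|\,P_L(\cdot\mid R)\big)$$
is at least a constant fraction of $\mathrm{KL}(\nu\|P_L)$. This is false, even when the item frequencies match exactly. The cause is the familiar saturation of contrastive bounds (Poole et al., 2019).

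**Proposition 4.1.** *Let $N\ge2$ and $C\ge1$. Let $\nu(\mathcal Y)=1/N$ and $\nu(\emptyset)=1-1/N$, and take $L=I/(N-1)$ and $w_i=1/N$. Then $f_i=p_i=w_i$, but*
$$\mathrm{KL}(\nu\|P_L)\ge\log(N/2),\qquad D(\nu\|P_L)\le\log C+4.$$

The next result shows that the order $1/C$ in Theorem 3.3 cannot be improved by another choice of weights.

**Proposition 4.2.** *Let $L\succ0$ satisfy $p_i\le1/2$ for all $i$. Let $w$ and $C$ be arbitrary, and put $r=CW$. There are kernels $L_t\to L$, obtained by rescaling one row and column, such that $\nu_t=P_{L_t}$ satisfies*
$$\lim_{t\to0}\frac{\Delta(L_t;\nu_t)-\Delta(L;\nu_t)}{\mathrm{KL}(\nu_t\|P_L)}\ge\frac{\operatorname{tr}K}{\operatorname{tr}K+2r}.$$

## 5 Conclusion

For kernel families with adjustable qualities and a small ridge, the normalizer of a DPP can be replaced by a determinant of nearly the size of an observed set. The price is a factor $1+\eta$ in KL divergence, for any data distribution.

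We do not know whether the logarithm in (3) is needed for relative error. Proposition 4.2 concerns the gap inequality, and the maximizer itself may enjoy a better rate than $1/C$. Finally, our results bound the loss from changing the objective. They do not show that gradient methods find its global maximum.

# Supplementary Materials

## A Gradient Estimator and Implementation Details

Draw a $\mathrm{Poisson}(CW)$ number of independent items from the distribution $w/W$. Their counts form $Z$. Let $J$ be the support of $R$, and put
$$T_J=L[J]+\operatorname{diag}(Cw_i/R_i)_{i\in J}.$$
The integrand of (2) equals $\log\det L[\mathcal A]-\log\det T_J$ plus a term independent of $L$. Its derivative with respect to a parameter is
$$\operatorname{tr}\left(L[\mathcal A]^{-1}\partial L[\mathcal A]\right)-\operatorname{tr}\left(T_J^{-1}\partial L[J]\right).$$
Since $|J|\le|\mathcal A|+\sum_iZ_i$, this gives the cost in Section 3.5.

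For the covering bound, suppose that $L,L'\succeq\varepsilon I$ and $\|L-L'\|_{\mathrm{op}}\le t$. Then $|\log P_L(\mathcal A)-\log P_{L'}(\mathcal A)|\le2Nt/\varepsilon$. The entries of a KS-DPP kernel are Lipschitz in its $Nd$ bounded parameters. A grid of inverse-polynomial spacing therefore gives $\mathcal H=\tilde O(Nd)$.

## B Missing Proofs

### B.1 Notation

For a kernel $L$, let $u_i=K^{1/2}e_i$. Then $\|u_i\|^2=p_i$ and $\sum_iu_iu_i^\top=K$. For $y\ge0$, define
$$S(y)=I+\sum_i(y_i-1)u_iu_i^\top\succeq I-K\succ0 .$$
Expanding in principal minors gives
$$g(y):=\sum_{\mathcal A}P_L(\mathcal A)\,y^{\mathcal A}=\frac{\det(I+Y^{1/2}LY^{1/2})}{\det(I+L)}=\det S(y).$$
Put $G=\log g$. Then
$$\Delta(L;\nu)=\mathbb E\,G(y),\qquad G(\mathbf 1)=0,\qquad \partial_iG(y)=u_i^\top S(y)^{-1}u_i .$$
The function $G$ is increasing and Lipschitz on the nonnegative orthant. This justifies the termwise differentiation of Poisson expectations below.

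Division of vectors is coordinatewise. For independent Poisson counts with means $\rho_i$, we use
$$\mathbb E[Z_iF(Z)]=\rho_i\,\mathbb E F(Z+e_i). \tag{4}$$
We also write
$$\varphi(a\|p)=a\log(a/p)-a+p\ge0,\qquad \omega(x)=e^x-1-x\ge0.$$

### B.2 Proof of Lemma 3.1

Let $\pi$ be the probability mass function of $Z$. Then
$$\Pr(R=n\mid\mathcal A)=\pi(n-\mathbf 1_{\mathcal A})=\pi(n)\prod_{i\in\mathcal A}\frac{n_i}{Cw_i}.$$
Under $P_L$, the law of $R$ is therefore $\pi(n)\,g(n/(Cw))$. Bayes' rule gives $P_L(\mathcal A\mid R)=P_L(\mathcal A)y^{\mathcal A}/g(y)$, which is proportional to $\det(Y^{1/2}LY^{1/2})[\mathcal A]$. ∎

### B.3 Proof of Lemma 3.2

For $i\in\mathcal A$, the quantity $\det L[\mathcal A]-\varepsilon\det L[\mathcal A\setminus i]$ is the determinant of $L[\mathcal A]-\varepsilon e_ie_i^\top$. It equals $q_i^2$ times a factor independent of $q_i$. Hence
$$\frac{q_i}{2}\,\partial_{q_i}\det L[\mathcal A]=\det L[\mathcal A]-\varepsilon\det L[\mathcal A\setminus i].$$
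It follows that $\frac{q_i}2\partial_{q_i}\log\det L[\mathcal A]\le\mathbf 1\{i\in\mathcal A\}$. Summing the same identity with weights $y^{\mathcal A}$ gives
$$\frac{q_i}{2}\,\partial_{q_i}\log\det(I+Y^{1/2}LY^{1/2})\ge y_i\,\partial_iG(y)-\varepsilon y_i .$$
With $y=\mathbf 1$, these bounds and first-order optimality give $p_i\le f_i+\varepsilon$ at a maximizer of $\ell$.

At a quality-stationary point, they give
$$\mathbb E[y_i\partial_iG(y)]\le f_i+\varepsilon\,\mathbb Ey_i\le w_i, \tag{5}$$
because $\mathbb Ey_i=1+f_i/(Cw_i)\le1+1/C$. This bound on the means also yields
$$\mathbb ES(y)\preceq I+K/C\preceq(1+1/C)I.$$
We now use $y_i\ge Z_i/(Cw_i)$, identity (4), and the operator convexity and monotonicity of the inverse:
$$\mathbb E[y_i\partial_iG(y)]\ge\mathbb E\,u_i^\top\left(S(y)+\frac{u_iu_i^\top}{Cw_i}\right)^{-1}u_i\ge\frac{p_i}{1+1/C+p_i/(Cw_i)} .$$
Combining this with (5) gives $(1-1/C)p_i\le(1+1/C)w_i$. ∎

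### B.4 Proof of Theorem 3.3

We need three lemmas. The first is entropic independence (Anari et al., 2022a), which has a short proof for DPPs.

**Lemma B.1.** *Let $P$ be a DPP with a positive definite kernel and inclusion probabilities $p_j$. Let $\mu$ be any distribution on the same ground set, with inclusion probabilities $a_j$. Then both $\sum_j\varphi(a_j\|p_j)$ and $\sum_j\varphi(1-a_j\|1-p_j)$ are at most $\mathrm{KL}(\mu\|P)$.*

*Proof.* For $z>0$, we have $\log\det S(z)\le\operatorname{tr}(S(z)-I)=\sum_jp_j(z_j-1)$. The variational formula for KL divergence gives
$$\mathrm{KL}(\mu\|P)\ge\sum_ja_j\log z_j-\sum_jp_j(z_j-1).$$
Let $z_j\to a_j/p_j$ to obtain the first bound. For the second, pass to complements. The complement of a sample from $P_L$ has law $P_{L^{-1}}$. ∎

**Lemma B.2.** *For $a\in[0,1]$ and $p,p'\in(0,1)$, define*
$$\xi(a,p,p')=(1-a)\log\frac{1-p'}{1-p}+p'-p .$$
*Then $\xi\le\varphi(1-a\|1-p)$. If $p,p'\le m<1$, then also $\xi\le\frac m{1-m}\varphi(a\|p)$.*

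*Proof.* The first bound follows from $\xi=\varphi(1-a\|1-p)-\varphi(1-a\|1-p')$.

For the second, write $\xi=\int_p^{p'}\frac{a-t}{1-t}\,dt$. Over $p'\in[0,m]$, this is largest at $p^*=\min(a,m)$. Between $p$ and $p^*$, the oriented measure $(a-t)\,dt$ is nonnegative, and $\frac1{1-t}\le\frac m{1-m}\cdot\frac1t$. Thus
$$\xi\le\frac m{1-m}\int_p^{p^*}\frac{a-t}{t}\,dt\le\frac m{1-m}\int_p^{a}\frac{a-t}{t}\,dt=\frac m{1-m}\,\varphi(a\|p).\qquad∎$$

**Lemma B.3.** *Let $L$ be calibrated, let $s\ge15$, and let $Z$ have independent Poisson coordinates with means $\rho=sw$. Then*
$$\Pr\left(S(Z/\rho)\not\succeq\tfrac12I\right)\le\tfrac52We^{-s/10}.$$

*Proof.* We follow the trace argument of Minsker (2017). Write $X=I-S(Z/\rho)=\sum_iX_i$, where $X_i=(1-Z_i/\rho_i)u_iu_i^\top$. For independent symmetric matrices, Tropp (2012, Lemma 3.4) gives
$$\mathbb E\operatorname{tr}e^{\lambda X}\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{\lambda X_i}\Big).$$
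Take $\lambda=2s/5$. Since $\omega(-x)\le x^2/2$ for $x\ge0$, and $p_i/\rho_i\le5/(4s)$,
$$\log\mathbb Ee^{\lambda X_i}=\frac{\rho_i}{p_i}\,\omega\!\left(-\frac{\lambda p_i}{\rho_i}\right)u_iu_i^\top\preceq\frac s{10}\,u_iu_i^\top .$$
Using $\mathbb EX=0$ and $0\preceq K\preceq I$, we obtain
$$\mathbb E\operatorname{tr}\omega(\lambda X)\le\operatorname{tr}(e^{sK/10}-I)\le e^{s/10}\operatorname{tr}K\le\tfrac54We^{s/10}.$$
If $X$ has an eigenvalue above $1/2$, then $\operatorname{tr}\omega(\lambda X)\ge\omega(s/5)\ge e^{s/5}/2$. Markov's inequality finishes the proof. ∎

We now prove the theorem. Condition (3) implies $C>16$.

**Step 1: interpolation.** This calculation is in the spirit of the identities of Atar and Weissman (2012) for Poisson channels. For $s\ge C$, define $Z$, $R$, $y$ and the gap $\Delta_s$ with $s$ in place of $C$. Let $J$ be the support of $R$. For $j\in J$, put
$$a_j=\frac{\nu(j\in\mathcal A\mid R)}{R_j},\qquad \pi_j=\frac{P_L(j\in\mathcal A\mid R)}{R_j}=\frac{\partial_jG(y)}{sw_j}\in(0,1).$$
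Define $\pi_j'$ in the same way for $L'$.

Since $g$ is affine in $y_j$, we have $g(y-e_j/(sw_j))=(1-\pi_j)g(y)$. Differentiating both the Poisson means and the scaling, and then applying (4), gives
$$
\begin{aligned}
s\frac{d}{ds}\Delta_s(L;\nu)&=\mathbb E\sum_j\left\{sw_j\left[G\Big(y+\frac{e_j}{sw_j}\Big)-G(y)\right]-y_j\partial_jG(y)\right\}\\
&=-\mathbb E\sum_{j\in J}\left\{Z_j\log(1-\pi_j)+R_j\pi_j\right\}.
\end{aligned}
$$
We have $\mathbb E[Z_j\mid R]=R_j(1-a_j)$. Moreover, $\Delta_s\to0$ as $s\to\infty$, because $y\to\mathbf 1$ in $L^2$. Subtracting the identities for the two kernels yields
$$\Delta(L';\nu)-\Delta(L;\nu)=\int_C^\infty\mathbb E[\Xi_s]\,\frac{ds}s,\qquad \Xi_s=\sum_{j\in J}R_j\,\xi(a_j,\pi_j,\pi'_j). \tag{6}$$

**Step 2: two bounds on the integrand.** Let $\Lambda(R)=\mathrm{KL}(\nu(\cdot\mid R)\|P_L(\cdot\mid R))$. By Lemma 3.1, we may apply Lemma B.1 to these conditional laws on $J$.

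The function $\varphi$ is homogeneous and jointly convex. It is therefore subadditive, and $\varphi(a+t\|p+t)\le\varphi(a\|p)$ for $t\ge0$. The first part of Lemma B.2 gives, for every $R$,
$$\Xi_s\le\sum_{j\in J}\varphi(R_j-R_ja_j\|R_j-R_j\pi_j)\le\sum_{j\in J}\varphi(1-R_ja_j\|1-R_j\pi_j)\le\Lambda(R). \tag{7}$$

Call a count vector $n$ *good* if $S(n/(sw))\succeq I/2$ for both kernels, and *bad* otherwise. If $R$ is good, calibration gives $\pi_j,\pi_j'\le5/(2s)$. The second part of Lemma B.2 then gives
$$\Xi_s\le\frac{5}{2s-5}\sum_{j\in J}\varphi(R_ja_j\|R_j\pi_j)\le\frac3s\,\Lambda(R). \tag{8}$$

**Step 3: the bad event.** Let $F=\nu/P_L$ and $\bar F(R)=\mathbb E_{P_L}[F(\mathcal A)\mid R]$. Then $\bar F$ is the density of the law of $R$ under $\nu$ with respect to its law under $P_L$, and
$$\bar F\Lambda=\mathbb E_{P_L}[\varphi(F\|1)\mid R]-\varphi(\bar F\|1)\le\mathbb E_{P_L}[\varphi(F\|1)\mid R].$$
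Consequently, for any set $E$ of count vectors,
$$\mathbb E_\nu[\Lambda(R)\mathbf 1_E(R)]\le\mathbb E_{P_L}\big[\varphi(F(\mathcal A)\|1)\,\mathbf 1_E(R)\big]. \tag{9}$$
Taking all count vectors gives $\mathbb E_\nu\Lambda\le\mathrm{KL}(\nu\|P_L)$.

If $R$ is bad, then so is $Z$, because $R\ge Z$. Since $Z$ is independent of $\mathcal A$, inequality (9) and Lemma B.3 for both kernels imply
$$\mathbb E_\nu[\Lambda(R)\mathbf 1\{R\text{ bad}\}]\le5We^{-s/10}\,\mathrm{KL}(\nu\|P_L).$$

**Step 4: integration.** We use (8) on the good event and (7) on the bad event. By (6),
$$\Delta(L';\nu)-\Delta(L;\nu)\le\mathrm{KL}(\nu\|P_L)\int_C^\infty\left(\frac3s+5We^{-s/10}\right)\frac{ds}s .$$
The integral is at most $(3+50We^{-C/10})/C$, which is at most $4/C$ by (3). ∎

### B.5 Proof of Theorem 3.4

Let $\theta^\circ$ maximize $\ell(\cdot;\nu)$. By Lemma 3.2, both $\theta^\circ$ and $\hat\theta$ are calibrated. Omitting the argument $\nu$, Theorem 3.3 gives
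$$
\begin{aligned}
\mathrm{KL}(\nu\|P_{\hat\theta})-\mathrm{KL}(\nu\|P_{\theta^\circ})&=\tilde\ell(\theta^\circ)-\tilde\ell(\hat\theta)+\Delta(\theta^\circ)-\Delta(\hat\theta)\\
&\le\zeta+\frac4C\,\mathrm{KL}(\nu\|P_{\hat\theta}).
\end{aligned}
$$
Rearranging proves the claim. ∎

### B.6 Proof of Theorem 3.5

The next lemma compares the landmarks with a single Poisson variable. It takes the place of matrix concentration.

**Lemma B.4.** *Let $\rho_i\ge C'p_i$ for some $C'>0$, and let $Z$ have independent Poisson coordinates with means $\rho$. Let $T\sim\mathrm{Poisson}(m)$ with $m=C'^2/(C'+1)$. For every $y_0\ge0$,*
$$\mathbb E\,G(y_0+Z/\rho)\ge\mathbb E\,G(y_0+T\mathbf 1/C').$$

*Proof.* Put $\sigma=1/C'$, fix $y\ge0$, and write $S=S(y)$. The function $\rho\mapsto\rho\log(1+x/\rho)$ is increasing. Together with Jensen's inequality in an eigenbasis of $S$, this gives
$$
\begin{aligned}
\sum_i\rho_i[G(y+e_i/\rho_i)-G(y)]&\ge\sum_iC'p_i\log\left(1+\sigma\frac{u_i^\top S^{-1}u_i}{p_i}\right)\\
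&\ge C'\operatorname{tr}\left[K\log(I+\sigma S^{-1})\right].
\end{aligned}
$$
Let $\lambda_j$ be the eigenvalues of $S$, and let $k_j$ be the diagonal entries of $K$ in the eigenbasis. Since $S\succeq I-K$, we have $1-k_j\le\lambda_j$. For $0\le t\le\sigma/\lambda_j$, it follows that
$$\frac{1+t}{1+k_jt}\le1+(1-k_j)t\le1+\sigma .$$
Multiplying by $k_j/(1+t)$ and integrating gives
$$\log(1+\sigma k_j/\lambda_j)\le(1+\sigma)\,k_j\log(1+\sigma/\lambda_j).$$
By Hadamard's inequality, $G(y+\sigma\mathbf 1)-G(y)\le\sum_j\log(1+\sigma k_j/\lambda_j)$. Since $m=C'/(1+\sigma)$, we conclude that
$$\sum_i\rho_i[G(y+e_i/\rho_i)-G(y)]\ge m\,[G(y+\sigma\mathbf 1)-G(y)]. \tag{10}$$
Now let $Z^t$ and $T^t$ be independent Poisson variables with means $t\rho$ and $(1-t)m$. By (10), the derivative of $\mathbb E\,G(y_0+Z^t/\rho+\sigma T^t\mathbf 1)$ is nonnegative on $[0,1]$. Compare its two endpoints. ∎

Let $\theta^\circ$ maximize $\ell(\cdot;\nu)$, and let $K^\circ$ be its matrix $K$. Lemma 3.2 and the inequality $\log\det S\le\operatorname{tr}(S-I)$ give
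$$\Delta(\theta^\circ)\le\operatorname{tr}K^\circ/C\le W/C. \tag{11}$$

For $\hat\theta$, Lemma 3.2 gives $\operatorname{tr}K\le\frac53W$ and $Cw_i\ge C'p_i$ with $C'=C-2$. Apply Lemma B.4 with $y_0=\mathbf 1_{\mathcal A}/(Cw)$. Here $m\ge\max(4/3,\,C-3)$.

On the event $T=0$, we use $g(y_0)\ge P_{\hat\theta}(\mathcal A)y_0^{\mathcal A}$, which gives
$$\mathbb E_\nu G(y_0)\ge\ell(\hat\theta)-\ell_0-W(1+\log C).$$
On the event $T\ge1$, monotonicity and Jensen's inequality give
$$G(y_0+T\mathbf 1/C')\ge\operatorname{tr}K\cdot\log(T/C')\ge\operatorname{tr}K\cdot(1-C'/T).$$
For $n\ge1$, we have $\frac1n\le\frac1{n+1}+\frac3{(n+1)(n+2)}$. Hence $\mathbb E[1/T;\,T\ge1]\le1/m+3/m^2$, and
$$\mathbb E[1-C'/T;\,T\ge1]\ge-e^{-m}-\frac1{C'}-\frac{3C'}{m^2}.$$
For an absolute constant $c_1$, these estimates yield
$$\Delta(\hat\theta)\ge e^{-m}\big(\ell(\hat\theta)-\ell_0\big)-c_1W/C. \tag{12}$$
Insert (11) and (12) into $\ell^\circ-\ell(\hat\theta)\le\zeta+\Delta(\theta^\circ)-\Delta(\hat\theta)$. We obtain
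$$(1-e^{-m})\big(\ell^\circ-\ell(\hat\theta)\big)\le\zeta+(1+c_1)W/C+e^{-m}(\ell_0-\ell^\circ).$$
Since $1-e^{-m}\ge1/2$ and $e^{-m}\le e^{3-C}$, the theorem follows. ∎

### B.7 Proof of Theorem 3.6

Let $\theta^\circ$ minimize $\mathrm{KL}(\nu\|P_\theta)$. The binomial lower-tail bound gives $f_i-\hat f_i\le\sqrt{2f_ix/M}$ with probability at least $1-e^{-x}$. We also have $\sqrt{2f_ix/M}\le f_i/5+5x/(2M)$. Take $x=\log(2N/\delta)$. With probability at least $1-\delta/2$, we then have $f_i\le\frac54(\hat f_i+\tau)$ for all $i$. On this event, $\theta^\circ$ is calibrated by Lemma 3.2. The same lemma, applied to $\hat\nu$, shows that $\hat\theta$ is always calibrated.

The vector $w$ has at most $(M+1)^N$ possible values. Consider each value that satisfies (3) and calibrates $\theta^\circ$. For each cell that contains a calibrated parameter, fix one such representative $\theta$. The number of pairs $(w,\theta)$ is at most $e^U\delta/2$.

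For a fixed pair, define
$$h(\mathcal A)=\Delta(\theta^\circ;\delta_{\mathcal A})-\Delta(\theta;\delta_{\mathcal A}),$$
where $\delta_{\mathcal A}$ is a point mass, and
$$X(\mathcal A)=\log\frac{P_{\theta^\circ}(\mathcal A)}{P_\theta(\mathcal A)}-h(\mathcal A)=\mathbb E_Z\log\frac{P_{\theta^\circ}(\mathcal A\mid R)}{P_\theta(\mathcal A\mid R)}.$$
Within a cell, $\log P_\theta(\mathcal A)$ and $G(y)$ each vary by at most $1/M$. By the optimality of $\hat\theta$, the pair that represents the realized weights and $\hat\theta$ satisfies
$$\sum_{m=1}^MX(\mathcal A_m)\le2. \tag{13}$$

**Part (a).** Apply Theorem 3.3 to the distribution proportional to $P_\theta e^{Ch/4}$. This gives $\mathbb E_{P_\theta}e^{Ch/4}\le1$. Put $\beta=\sum_{\mathcal A}\sqrt{P_{\theta^\circ}P_\theta}$. Hölder's inequality, followed by Cauchy–Schwarz, gives
$$\mathbb E_\nu e^{-X/2}=\sum_{\mathcal A}\sqrt{P_{\theta^\circ}P_\theta}\,e^{h/2}\le\beta^{1-4/C}\Big(\sum_{\mathcal A}\sqrt{P_{\theta^\circ}P_\theta}\,e^{Ch/8}\Big)^{4/C}\le\beta^{1-4/C}.$$
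We conclude as in Barron and Cover (1991). By Markov's inequality and a union bound, with probability at least $1-\delta/2$ all pairs satisfy
$$M(1-4/C)\log(1/\beta)\le U+\tfrac12\sum_mX(\mathcal A_m).$$
Now use (13). Replacing the representative by $\hat\theta$ changes $\log\beta$ by at most $1/(2M)$, which proves (a).

**Part (b).** Every possible weight vector has $W\le\kappa+2N\varepsilon+N\tau$. We have $\|L_\theta\|_{\mathrm{op}}\le1+NB^2$, and $\log(1+\lambda)\le\frac\lambda{1+\lambda}(1+\log(1+\lambda))$ for $\lambda\ge0$. Hence every calibrated parameter satisfies $0\le-\log P_\theta(\mathcal A)\le b$ for $|\mathcal A|\le\kappa$. Theorem 3.3, applied to $\delta_{\mathcal A}$ with the kernels in both orders, gives $|h|\le4b/C$. Thus $|X|\le2b$ on the support of $\nu$.

To bound the variance, let $\chi(x)=x^2/(8+2|x|)$, which is convex. We have $\omega(x)\ge x^2/(2+|x|)$, and $\mathrm{KL}(\mu\|P)\ge\mathbb E_\mu\,\omega(\log(P/\mu))$ for any $\mu$. At least one of $|\log(P/\mu)|$ and $|\log(P'/\mu)|$ is at least $\frac12|\log(P/P')|$. Therefore
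$$\mathbb E_\mu\,\chi(\log(P/P'))\le\mathrm{KL}(\mu\|P)+\mathrm{KL}(\mu\|P').$$
Write $D_\theta=\mathrm{KL}(\nu\|P_\theta)$. Apply the last inequality conditionally on $R$, and use Jensen's inequality and (9). This gives $\mathbb E_\nu\chi(X)\le D_\theta+D_{\theta^\circ}$, and hence
$$\mathbb E_\nu X^2\le12b\,(D_\theta+D_{\theta^\circ}).$$
By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ all pairs satisfy
$$
\begin{aligned}
\mathbb E_\nu X-\frac1M\sum_mX(\mathcal A_m)&\le\sqrt{\frac{24b(D_\theta+D_{\theta^\circ})U}M}+\frac{3bU}M\\
&\le\frac{D_\theta+D_{\theta^\circ}}C+\frac{(6C+3)bU}M .
\end{aligned}
$$
Theorem 3.3 gives $\mathbb E_\nu X\ge(1-4/C)D_\theta-D_{\theta^\circ}$. With (13), the representative of $\hat\theta$ satisfies
$$(1-5/C)D_\theta\le(1+1/C)D_{\theta^\circ}+\frac{(6C+3)bU+2}M .$$
Finally, $D_{\hat\theta}\le D_\theta+1/M$. Since $C\ge16$ and $bU\ge1$, part (b) follows. ∎

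### B.8 Proofs of Propositions 4.1 and 4.2

*Proposition 4.1.* The distribution $\nu$ has entropy at most $\log2$, and $P_L(\mathcal Y)=N^{-N}$. This gives the first bound.

For the second, $D\le\mathbb E[-\log P_L(\mathcal A\mid R)]$. Given $R$, the items are independent under $P_L$, with odds $o_i=y_i/(N-1)$. These odds are at least $1/C$ for $i\in\mathcal A$. Therefore
$$D\le\mathbb E|\mathcal A|\log C+\mathbb E\sum_io_i=\log C+\frac N{N-1}\Big(1+\frac1C\Big)\le\log C+4.\qquad∎$$

*Proposition 4.2.* Choose $i$ with $Cw_i\le rp_i/\operatorname{tr}K$. Scale row and column $i$ of $L$ by $e^{t/2}$, so that $\nu_t$ is proportional to $P_Le^{tV}$ with $V=\mathbf 1\{i\in\mathcal A\}$.

By Appendix B.2, the numerator is the KL divergence between the laws of $R$ under $\nu_t$ and $P_L$. Their density ratio is $1+t(\mathbb E[V\mid R]-p_i)+O(t^2)$, uniformly in $R$. The limit in the proposition therefore equals $\operatorname{Var}(\mathbb E[V\mid R])/\operatorname{Var}V$, computed under $P_L$.

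Put $v=\operatorname{Var}V=p_i(1-p_i)\ge p_i/2$. By Cauchy–Schwarz,
$$\operatorname{Var}(\mathbb E[V\mid R])\ge\frac{\operatorname{Cov}(V,R_i)^2}{\operatorname{Var}R_i}=\frac{v^2}{v+Cw_i}.$$
The limit is thus at least $v/(v+Cw_i)\ge\operatorname{tr}K/(\operatorname{tr}K+2r)$. ∎
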